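# A Short Proof of Two Characterizations of the Basic Reproduction Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic reproduction number $R_0$ determines whether an infection can invade a population. Smith and Bullo showed that $R_0$ is both the stability threshold of a matrix pencil and the optimal value of a geometric program. This note proves their theorem, with no added hypotheses, from two short lemmas. One follows from the intermediate value theorem and the other from the triangle inequality. The proof needs no Perron–Frobenius theory, no quoted results on Metzler matrices, no matrix series or exponentials, and no approximation of non-strict inequalities by strict ones.

## I. Introduction

The basic reproduction number of a compartmental epidemic model is a spectral radius, $R_0=\rho(FV^{-1})$, where $F$ describes new infections and $V$ describes all other transitions. This formula is awkward to optimize. The main theorem of Smith and Bullo [1, Theorem 1] gives two alternatives: $R_0$ is the infimum of the $r>0$ for which $F+rV$ is Hurwitz, and it is the value of a geometric program. The second formula lets them allocate vaccines and antidotes by convex optimization.

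Existing tools give two routes to this theorem. The first, taken in [1], goes through the *threshold theorem*, which says that $F+V$ is Hurwitz exactly when $R_0<1$ [2], [3]. This result descends from Varga's theory of regular splittings [4] and has discrete-time and infinite-dimensional versions [5]–[7]. Its usual proofs, including a recent one [8, Lemma 7.1], invoke Perron–Frobenius theory, although Alefeld [9] proved a related splitting theorem without it. Stability corresponds to a strict vector inequality, while the geometric program has a non-strict one, so [1] also needs a "relaxing lemma," which fills an appendix.

The second route goes through the *Collatz–Wielandt bound* [10], [11] for the matrix $-V^{-1}F$. It avoids the relaxing lemma and is the shortest argument we can assemble from known results. However, it still relies on the theory of M-matrices [12], both to show that this matrix is non-negative and to return to stability.

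Both routes pass through a non-negative next generation matrix. We show that the proof becomes simpler if one works with the pencil $F+zV$ throughout and allows $z$ to be complex.

*Contributions:* We reduce the theorem to two observations, each of which serves both characterizations.

1. Along a segment of invertible Metzler matrices $M$, the solution of $Mw=-\mathbf 1$ cannot lose positivity. This supplies feasible points of the geometric program.
2. If $r$ is feasible, then $V+z^{-1}F$ is Hurwitz for every complex $z$ with $|z|>r$. This bounds $R_0$ and the stability threshold at once, directly from the non-strict constraint.

The techniques behind both observations are classical. The first is a continuity argument of the kind used for inverse-positive operators by Schröder [13]. The second uses Wielandt's device of taking moduli in an eigenvalue equation and pairing with a positive vector [11]. Its conclusion is closely related to the equality of real and complex stability radii for positive systems, due to Son and Hinrichsen [14]. Our contribution is to combine them into a complete proof, which we have not seen elsewhere.

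*Organization:* Section II fixes the setting (§II-A) and proves the two lemmas (§II-B). Section III proves the theorem (§III-A) and recovers the threshold theorem from it (§III-B). Section IV compares the proof with the two routes above.

*Notation:* A real square matrix is *Metzler* if it has no negative entry off the diagonal. A real or complex square matrix is *Hurwitz* if its spectrum lies in the open left half-plane. We write $\rho$ for the spectral radius, $I$ for the identity, and $\mathbf 1$ for the vector of ones. Inequalities and moduli of vectors and matrices are entrywise, so $w>0$ means that every entry of $w$ is positive.

## II. Preliminaries

### A. Basic Reproduction Numbers

Near a disease-free equilibrium, the infected compartments have linearized dynamics $\dot x=(F+V)x$ [2]. We use the sign convention of [1]. Our only assumptions, in force throughout, are that $F\in\mathbb R^{n\times n}$ is non-negative and that $V\in\mathbb R^{n\times n}$ is Metzler and Hurwitz. Let $V_d$ be the diagonal matrix with entries $-V_{ii}$, and let $V_{od}=V+V_d\ge0$.

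By definition, $R_0=\rho(FV^{-1})$. Since $F+zV=(FV^{-1}+zI)V$, this is the same as

$$
R_0=\max\{|z| : z\in\mathbb C,\ F+zV\text{ is singular}\}. \tag{1}
$$

**Definition 1 (Feasibility).** A number $r>0$ is *feasible* if $(F+rV)w\le0$ for some $w>0$.

### B. Two Lemmas on Metzler Matrices

The first lemma produces positive vectors.

**Lemma 1 (Continuation).** *Let $M_0$ and $M_1$ be Metzler, and suppose that $M_t=(1-t)M_0+tM_1$ is invertible for all $t\in[0,1]$. If $-M_0^{-1}\mathbf 1>0$, then $-M_1^{-1}\mathbf 1>0$.*

*Proof.* The vector $w(t)=-M_t^{-1}\mathbf 1$ is continuous in $t$. If the conclusion fails, the intermediate value theorem gives a $t$ with $\min_i w_i(t)=0$. For an index $i$ attaining this minimum,

$$
-1=(M_tw(t))_i=\sum_{j\ne i}(M_t)_{ij}\,w_j(t)\ge0,
$$

a contradiction. ∎

The second lemma turns a positive vector into a spectral bound.

**Lemma 2 (Stability from Feasibility).** *If $r$ is feasible, then $V+z^{-1}F$ is Hurwitz for every $z\in\mathbb C$ with $|z|>r$.*

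*Proof.* Choose $w>0$ with $Vw\le-r^{-1}Fw$. Suppose that $y(V+z^{-1}F)=\lambda y$ for a complex row vector $y\ne0$ and some $\lambda$ with $\operatorname{Re}\lambda\ge0$. Then $yF\ne0$, since otherwise $\lambda$ would be an eigenvalue of the Hurwitz matrix $V$. Hence $|y|Fw\ge|yF|\,w>0$.

Take moduli in $y(\lambda I+V_d)=y(V_{od}+z^{-1}F)$. Since $|\lambda+d|\ge d$ for every real $d$, we get $|y|V_d\le|y|(V_{od}+|z|^{-1}F)$. Multiplying on the right by $w$ gives

$$
0\le|y|\big(V+|z|^{-1}F\big)w\le\big(|z|^{-1}-r^{-1}\big)\,|y|Fw<0,
$$

a contradiction. ∎

## III. Characterizations of $R_0$

### A. Stability and Geometric Program

**Theorem 1 (Smith and Bullo [1]).** *For every $F\ge0$ and every Metzler and Hurwitz $V=V_{od}-V_d$, both of the following hold.*

1. *Stability characterization:*

$$
R_0=\inf\{r>0 : F+rV\text{ is Hurwitz}\}. \tag{2}
$$

2. *Geometric program characterization:*

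$$
R_0=\inf_{r>0,\ w>0}\big\{r : \operatorname{diag}(rV_dw)^{-1}(F+rV_{od})w\le\mathbf 1\big\}. \tag{3}
$$

*Proof.* Let $s$ be the infimum in (2), and let $g$ be the infimum of the feasible numbers.

*Step 1: $g\le s$ and $g\le R_0$.* If $M$ is Metzler and Hurwitz, then $tM-(1-t)I$ is Hurwitz, hence invertible, for all $t\in[0,1]$. Lemma 1 on the segment from $-I$ to $M$ gives

$$
-M^{-1}\mathbf 1>0. \tag{4}
$$

Taking $M=F+rV$ shows that $r>0$ is feasible whenever $F+rV$ is Hurwitz. Thus $g\le s$.

Now let $r>R_0$. The matrix $V+(t/r)F$ is invertible for $t=0$ because $V$ is Hurwitz, and for $0<t\le1$ by (1) with $z=r/t$. By (4), $u=-V^{-1}\mathbf 1>0$. Lemma 1 on the segment from $V$ to $V+r^{-1}F$ therefore gives $-(F+rV)^{-1}\mathbf 1>0$, so $r$ is feasible. Thus $g\le R_0$.

*Step 2: $s\le g$ and $R_0\le g$.* Let $r$ be feasible. By Lemma 2, the matrix $F+zV=z(V+z^{-1}F)$ is Hurwitz for all real $z>r$ and invertible for all complex $z$ with $|z|>r$. The first fact gives $s\le r$, and the second gives $R_0\le r$ by (1). Take the infimum over feasible $r$.

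Hence $R_0=s=g$, which proves (2). Finally, $V_du=\mathbf 1+V_{od}u>0$, so $V_d$ has a positive diagonal. The constraint in (3) is therefore well defined, and clearing its denominators gives $(F+rV)w\le0$. The infimum in (3) is thus $g$. ∎

**Remark 1 (Degenerate Cases).** The proof covers reducible matrices, zero rows of $F$, and the cases $F=0$ and $R_0=0$ without separate treatment. It also does not need the infimum in (3) to be attained. The example of non-attainment in [1, Remark 1] has $V=-I$ and $R_0=1$, with

$$
F=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad
-(F+rV)^{-1}\mathbf 1=\frac1r\begin{bmatrix}1\\ (r+1)/(r-1)\end{bmatrix}.
$$

As $r$ decreases to $1$, this vector stays positive and becomes unbounded.

### B. The Threshold Theorem

The same two steps identify the stable values of $r$ exactly.

**Corollary 1 (Exact Threshold).** *For $r>0$, the following are equivalent:*

1. *$r>R_0$;*
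2. *$F+rV$ is Hurwitz;*
3. *$(F+rV)w<0$ for some $w>0$.*

*When they hold, one may take $w=-(F+rV)^{-1}\mathbf 1$.*

*Proof.* Step 1 derives statement 3, with this $w$, from either of the other two statements. Conversely, the strict inequality in statement 3 survives a small decrease in $r$, so some $r'\in(0,r)$ is feasible. Step 2, applied to $r'$, shows that $R_0\le r'<r$ and that $F+rV$ is Hurwitz. ∎

The case $r=1$ contains the threshold theorem, which is [1, Lemma 3] and the starting point of the original proof.

## IV. Comparison with Earlier Proofs

The proof in [1] rests on four lemmas. Two are quoted without proof: the Metzler–Hurwitz equivalences [1, Lemma 1] and a result on products of Metzler matrices [1, Lemma 2]. These and the Perron–Frobenius theorem give the threshold theorem [1, Lemma 3]. The relaxing lemma [1, Lemma 5] then separates the zero rows of $F$ from the others and estimates a maximum of ratios under a perturbation of $w$.

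The Collatz–Wielandt route uses four standard facts about a Metzler matrix $M$ and a non-negative matrix $K$:

- **(a)** If $M$ is Hurwitz, then $-M^{-1}\ge0$.
- **(b)** If $r>\rho(K)$, then $(rI-K)^{-1}\ge0$.
- **(c)** If $Kw\le rw$ for some $w>0$, then $\rho(K)\le r$.
- **(d)** If $Mw<0$ for some $w>0$, then $M$ is Hurwitz.

They are applied with $K=-V^{-1}F$, through the identity $F+rV=V(rI-K)$. The table shows what each route uses for the four inequalities in the proof of Theorem 1.

| Inequality | Proof in [1] | Collatz–Wielandt route | This note |
|---|---|---|---|
| $g\le s$ | Metzler–Hurwitz | (a) | Lemma 1 |
| $g\le R_0$ | Metzler–Hurwitz, threshold theorem | (a), (b) | Lemma 1 |
| $R_0\le g$ | Metzler–Hurwitz, threshold theorem, relaxing lemma | (a), (c) | Lemma 2 |
| $s\le g$ | Metzler–Hurwitz, relaxing lemma | (a)–(d) | Lemma 2 |

Facts (a) and (b) are normally proved with the integral $\int_0^\infty e^{tM}\,dt$ or a Neumann series, whose convergence must in turn be deduced from the spectral hypothesis. Lemma 1 replaces both, and it uses that hypothesis only to know that certain matrices are invertible. Facts (c) and (d) are separate estimates for a spectral radius and a spectral abscissa. Lemma 2 replaces both with one estimate. Within that estimate, the observation $yF\neq0$ supplies the strictness for which [1] needs the relaxing lemma.

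## V. Conclusion

Both characterizations of $R_0$ follow from one continuation argument and one eigenvector inequality. The proof is self-contained and holds under exactly the hypotheses of [1]. It also gives an explicit feasible point of the geometric program for every $r>R_0$, and it yields the threshold theorem as a corollary.
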